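# A Short Proof of the Accuracy Bounds for a Lagrange Multiplier Estimate in Quadratically Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Chan, Olkin and Cooley proposed an explicit estimate of the Lagrange multiplier for a least squares problem whose unconstrained solution violates a quadratic constraint. Their main theorem bounds, in three cases, the violation that remains when the estimate is used. The bounds are finite when the right-hand side has a nonzero component corresponding to the smallest singular value. Under this assumption, we derive all three from one inequality, by writing the estimate as a product of two numbers with no singular value strictly between them. The proof takes a few lines and uses no calculus. Under the same assumption, we also give a bound that improves the first and third cases and holds for any distribution of positive singular values.

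## 1 Introduction

We consider the problem

$$
\begin{aligned}
&\text{minimize} && \|Ax-b\|^2\\
&\text{subject to} && \|Bx\|^2\le c,
\end{aligned}\tag{1}
$$

where $c>0$ and the norms are Euclidean. If no unconstrained minimizer is feasible, one seeks $\lambda>0$ for which the solution $x(\lambda)$ of

$$(A^TA+\lambda B^TB)x=A^Tb$$

satisfies $\|Bx(\lambda)\|^2=c$.

Let $U^TAX=\operatorname{diag}(\alpha_i)$, $V^TBX=\operatorname{diag}(\beta_i)$ be a generalized singular value decomposition, with $U,V$ orthogonal, $X$ nonsingular and $\alpha_i,\beta_i\ge 0$ [Gvl]. Put $\tilde b=U^Tb$. For $\lambda>0$, the components of $V^TBx(\lambda)$ are $\alpha_i\beta_i\tilde b_i/(\alpha_i^2+\lambda\beta_i^2)$ when $\alpha_i\beta_i\neq0$, and zero otherwise. Number the indices with $\alpha_i\beta_i\ne0$ from $1$ to $n$, so that the singular values $\sigma_i=\alpha_i/\beta_i$ are nonincreasing. Then $\|Bx(\lambda)\|=\|y(\lambda)\|$, where

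$$
y_i(\lambda)=\frac{\sigma_i\tilde b_i}{\sigma_i^2+\lambda},\qquad \sigma_1\ge\cdots\ge\sigma_n>0. \tag{2}
$$

The factored problem $A=HG$, $B=G$ treated in [COC] also leads to (2), and this formula is all that our proofs use. The vector $\tilde b$ may have more than $n$ components.

Chan, Olkin and Cooley [COC] gave a starting value for iterative solution of the secular equation $\|y(\lambda)\|^2=c$. Their main result, Theorem 4.2, bounds the constraint violation at that value, and their proof is the only earlier one we know. Our argument uses the sign of the product $(\sigma-p)(\sigma-q)$. This device comes from Rennie's proof of the Kantorovich inequality ([Ren]; see also [Dos]), where $\sigma$ lies between $p$ and $q$. Here it lies outside. For the general theory of (1), see [Gan].

Section 2 recalls the estimate. Section 3 contains the short proof, followed by a sharper bound. Section 4 gives examples, and section 5 compares our proof with the original.

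## 2 The Lagrange Multiplier Estimate

Throughout the paper we assume, as in [COC], that

$$c_u\equiv\|y(0)\|^2=\sum_{i=1}^n\frac{\tilde b_i^2}{\sigma_i^2}>c>0.$$

By (2), $\|y(\lambda)\|^2$ decreases continuously and strictly from $c_u$ towards $0$ on $[0,\infty)$. The secular equation therefore has exactly one positive root $\lambda^*$. The estimate of [COC] is

$$\hat\lambda\equiv\gamma\sigma_n^2,\qquad\text{where}\quad\gamma\equiv\sqrt{\frac{c_u}{c}}-1>0. \tag{3}$$

Its accuracy is expressed in terms of

$$\rho\equiv\frac{\|\tilde b\|^2}{\tilde b_n^2}\ge1.$$

If $\tilde b_n=0$, then $\rho=\infty$ and the upper bounds involving $\rho$ are vacuous.

## 3 Theoretical Results For The Estimate

We begin with Theorems 4.1 and 4.3 of [COC], where the enclosure of $\lambda^*$ is credited to Golub. The argument is theirs. It is included for completeness and is not used in the later proofs.

**Theorem 3.1** *We have $\hat\lambda\le\lambda^*\le\gamma\sigma_1^2$ and $\|y(\hat\lambda)\|^2\ge c$. Equality holds throughout if $\sigma_1=\sigma_n$.*

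**Proof.** We have $y_i(\lambda)=y_i(0)/(1+\lambda/\sigma_i^2)$. The divisor is at most $1+\gamma$ for $\lambda=\hat\lambda$, and at least $1+\gamma$ for $\lambda=\gamma\sigma_1^2$. Since $c_u/(1+\gamma)^2=c$, this gives

$$\|y(\hat\lambda)\|^2\ge c\ge\|y(\gamma\sigma_1^2)\|^2.$$

Thus $\lambda^*$ lies between these two values of $\lambda$, which coincide if $\sigma_1=\sigma_n$. $\square$

Next comes the main theorem, Theorem 4.2 of [COC].

**Theorem 3.2** *Suppose that $c_u>c>0$ and $\tilde b_n\ne0$.*

*Case 1. If $\gamma\le1$, then $\|y(\hat\lambda)\|^2/c\le\rho$.*

*Case 2. If $\gamma>1$ and no $\sigma_i$ lies in $(\sigma_n,\gamma\sigma_n)$, then $\|y(\hat\lambda)\|^2/c\le\rho$.*

*Case 3. If $\gamma>1$, then $\|y(\hat\lambda)\|^2/c\le\dfrac{\rho}{2}\sqrt{\dfrac{c_u}{c}}$.*

**Proof.** Let $\hat\lambda=pq$, where $p,q>0$ and no $\sigma_i$ lies strictly between $p$ and $q$. Then

$$(\sigma_i-p)(\sigma_i-q)\ge0,\qquad\text{that is,}\qquad \sigma_i^2+\hat\lambda\ge(p+q)\sigma_i .$$

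Hence $|y_i(\hat\lambda)|\le|\tilde b_i|/(p+q)$ by (2). Since $\|\tilde b\|^2=\rho\,\tilde b_n^2\le\rho\,\sigma_n^2c_u$,

$$\|y(\hat\lambda)\|^2\le\frac{\rho\,\sigma_n^2\,c_u}{(p+q)^2}. \tag{4}$$

In Cases 1 and 2 take $p=\sigma_n$ and $q=\gamma\sigma_n$, so that $(p+q)^2=\sigma_n^2c_u/c$.

In Case 3 take $p=q=\sigma_n\sqrt\gamma$, so that $(p+q)^2=4\gamma\sigma_n^2\ge2(1+\gamma)\sigma_n^2=2\sigma_n^2\sqrt{c_u/c}$. $\square$

In [COC], Case 2 is stated under the condition $\sigma_{n-1}\ge\gamma\sigma_n$. That condition implies ours, which also permits $\sigma_n$ to be repeated. The choice $p=q$ corresponds to the standard bound $\|y(\lambda)\|\le\|\tilde b\|/(2\sqrt\lambda)$ for Tikhonov regularization [Kir].

All three theorems of [COC] are now proved. The next result is a separate addition. The estimate is exact when $\rho=1$, and the violation disappears as $\gamma\to0$, so it is natural to ask for a bound that reflects both facts.

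**Theorem 3.3** *If $c_u>c>0$ and $\tilde b_n\ne0$, then*

$$\frac{\|y(\hat\lambda)\|^2}{c}\le1+\frac{(\rho-1)\gamma}{2}. \tag{5}$$

**Proof.** For $u\ge0$,

$$\Big(u+\frac\gamma2\Big)(1+\gamma u)^2\ge\Big(u+\frac\gamma2\Big)(1+2\gamma u)=(1+\gamma)^2u+\frac\gamma2(2u-1)^2\ge(1+\gamma)^2u .$$

Set $u=\sigma_n^2/\sigma_i^2$, so that $y_i(0)^2=u\tilde b_i^2/\sigma_n^2$ and $y_i(\hat\lambda)=y_i(0)/(1+\gamma u)$. Multiplying by $\tilde b_i^2/\big(\sigma_n^2(1+\gamma u)^2\big)$ gives

$$(1+\gamma)^2y_i(\hat\lambda)^2\le y_i(0)^2+\frac{\gamma\,\tilde b_i^2}{2\sigma_n^2}.$$

For $i=n$ we have $u=1$, and the last term may be omitted. Summing over $i$ and using $\sum_{i<n}\tilde b_i^2\le(\rho-1)\tilde b_n^2\le(\rho-1)\sigma_n^2c_u$, we obtain

$$\frac{c_u}{c}\|y(\hat\lambda)\|^2\le c_u+\frac{(\rho-1)\gamma}{2}\,c_u.\qquad\square$$

The right side of (5) is at most $\rho$ for $\gamma\le2$. Thus the conclusion of Case 1 extends from $c_u/c\le4$ to $c_u/c\le9$. For $\gamma>1$, the right side of (5) is smaller than the bound $\rho(1+\gamma)/2$ of Case 3 by $(\rho+\gamma-2)/2>0$.

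## 4 Examples and Numerical Results

We first test the sharpness of the bounds. Take $n=2$, $\sigma_1=t\ge1$, $\sigma_2=1$ and $\tilde b=(\sqrt{\rho-1},\,1)^T$. For any $\gamma>0$, the choice $c=c_u/(1+\gamma)^2$ gives

$$R\equiv\frac{\|y(\hat\lambda)\|^2}{c}=\frac{1+(\rho-1)(1+\gamma)^2t^2/(t^2+\gamma)^2}{1+(\rho-1)/t^2}.$$

If $t=\gamma>1$, we are in Case 2, and

$$R=\frac{\rho}{1+(\rho-1)/\gamma^2}\to\rho\qquad\text{as }\gamma\to\infty.$$

No smaller bound depending only on $\rho$ is therefore possible in that case. If $t=\sqrt2$ and $\rho>1$, then

$$\frac{R-1}{(\rho-1)\gamma}=\frac{4+3\gamma}{(\rho+1)(2+\gamma)^2}\to\frac12\qquad\text{as }\gamma\to0,\ \rho\to1.$$

Hence the factor $1/2$ in (5) cannot be replaced by a smaller absolute constant.

Table 4.1 evaluates the bounds on the six artificial test problems of [COC]. The observed ratios are quoted from Tables 5.3 and 5.4 of that paper, and the entries are rounded.

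| Case | $c_u/c$ | $\rho$ | Observed ratio | Theorem 3.2 | Theorem 3.3 |
|---|---|---|---|---|---|
| 1 | 2.75 | 18.0 | 1.32 | 18.0 | 6.61 |
| 2 | 5.36 | 18.0 | 1.68 | 18.0 | 12.2 |
| 3 | 100 | 18.0 | 16.6 | 90.2 | 77.7 |
| 1 | 2.75 | 1.09 | 1.01 | 1.09 | 1.03 |
| 2 | 5.36 | 1.09 | 1.004 | 1.09 | 1.06 |
| 3 | 100 | 1.09 | 1.16 | 5.45 | 1.41 |

Table 4.1: Constraint Violation and Its Upper Bounds

## 5 Conclusions

The proof of the main theorem in [COC] rests on a study of the function $g(\sigma)=(\sigma+\hat\lambda/\sigma)^2$. It differentiates $g$, locates and evaluates its minimum, and solves $g(\bar\sigma)=g(\sigma_n)$ for a second point $\bar\sigma$. It then uses the shape of the graph in the two regimes $\gamma\le1$ and $\gamma>1$. Finally, it estimates the secular sum twice, once for Cases 1 and 2 and once for Case 3.

We have kept two ingredients of that proof: the sum is bounded term by term, and $c_u$ is bounded below by its last term. The whole study of $g$ is replaced by the sign of one product, and the sum is estimated once. The three cases are then instances of the single inequality (4), for the two factorizations

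$$\hat\lambda=\sigma_n\cdot\gamma\sigma_n=\sqrt{\hat\lambda}\cdot\sqrt{\hat\lambda}.$$

No hypothesis is added and no constant is weakened. As in [COC], the theorems concern the estimate formed with the exact value of $\sigma_n$.

## References

[COC] T.F. Chan, J.A. Olkin and D.W. Cooley (1989), *Solving quadratically constrained least squares using black box unconstrained solvers*, report dated September 1, 1989. A journal version appeared in BIT 32 (1992), 481–495. Our numbering and comparisons refer to the report, the only version consulted.

[Dos] Z. Dostál (1980), *Rennie's generalization of Kantorovich's inequality in a Hilbert space*, Acta Univ. Palack. Olomuc. Fac. Rerum Natur. Math. 19, 101–102.

[Gan] W. Gander (1981), *Least squares with a quadratic constraint*, Numer. Math. 36, 291–307.

[Gvl] G.H. Golub and C.F. Van Loan (1983), *Matrix Computations*, Johns Hopkins University Press, Baltimore.

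[Kir] A. Kirsch (1996), *An Introduction to the Mathematical Theory of Inverse Problems*, Springer, New York.

[Ren] B.C. Rennie (1963), *An inequality which includes that of Kantorovich*, Amer. Math. Monthly 70, 982.
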